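# Finding versus Deciding in Neural Network Learning over the Reals: Lower Bounds from the Shub–Smale Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare finding the weights of a neural network with deciding that they exist. The model is that of Blum, Shub and Smale, with exact $+,-,\times,\div$ and sign tests, and the machine may consult an arbitrary yes/no oracle. The main results assume that no nonzero multiples of the knapsack polynomials have straight-line programs of polynomial length. This follows from the $\tau$-conjecture, and also from the ultimate hardness of factorials.

First, we show under this assumption that *4-Finding* does not reduce in polynomial time to *4-Feasibility*, or to any other decision problem, even when the solution is unique and is a rational function of the input. The same holds for loading a net of linear sum units.

Second, we consider fully connected nets with $k$ Boolean inputs, width at least $6k$, depth at least $k(k+1)$, and any non-affine analytic activation. Under the same assumption, for almost every choice of weights, no polynomial time learner can compute one response of the net exactly from the other responses. Under the $\tau$-conjecture these lower bounds are exponential.

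## 1 Introduction

Judd [14] formulated learning as the *loading problem*: given an architecture and examples, decide whether some weights fit the examples. Zhang [25] carried this problem over to the real number model of Blum, Shub and Smale [5] and showed that it is *NP*-complete there. Abrahamsen, Kleist and Miltzow [1] and Bertschinger et al. [3] later proved completeness for the existential theory of the reals.

These theorems concern a yes/no question, while a learner has to produce weights. Zhang therefore defined a second loading problem, which asks for the weights, and a problem *4-Finding*, which asks for a zero of a quartic. He left open how *4-Finding* is related to *4-Feasibility*.

Over bits, search reduces to decision for every *NP*-complete problem. The same is true of real nets of threshold units. An oracle fixes the output of each unit on each example, and what remains is linear programming, now known to be polynomial in this model (OpenAI's result, improved in [18]).

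In general there is a trivial obstacle, since a machine cannot output $\sqrt2$ (see, e.g., [10]). The question becomes one of complexity when the solution is a rational function of the input. Known results then suggest that finding is easy. Sturtivant and Zhang [23] invert bijections given by straight-line programs efficiently when the inverse has low degree. Bürgisser [7] shows that a low degree polynomial whose graph is easy to decide has small approximate complexity, and he raises the question of algebraic one-way functions. The exponential lower bounds of Castro et al. [8] for equation solving apply to a restricted class of "universal" elimination procedures.

We prove that finding is harder than deciding, assuming Hypothesis K of Section 2. This hypothesis follows from either of the two conjectures that Shub and Smale [21] used to separate *P* from *NP* over the complex numbers. Under Hypothesis K:

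- *4-Finding* has no polynomial time reduction to any decision problem, even on instances with a unique solution that is rational in the input (Theorem 5).
- An upper bound on the size of a solution cannot be found in polynomial time either (Theorem 6).
- The first statement also holds for loading a two-layer net of linear sum units (Theorem 7).
- For almost every sufficiently deep and wide net with a non-affine analytic activation, no response to a Boolean stimulus can be computed exactly in polynomial time from the other such responses (Theorem 10).

The last result is the strongest. The teacher is a standard architecture with random weights. The learner chooses its own Boolean examples, need not output a network, and has all yes/no questions answered for free. The cryptographic lower bounds for learning [16, 24] use specially built teachers and disappear in the presence of an *NP* oracle. We know of no earlier lower bound of the present kind.

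Several ingredients are borrowed. Passing from a machine to a polynomial, and removing machine constants, follow [4, 21]. Systems of square equations with one further equation are standard hard examples in elimination theory [8, 15]. The link between factorials and factoring is studied in [9, 19]. Section 3.4 uses the iteration of Blum and Micali [6] and the tree of Goldreich, Goldwasser and Micali [12], with "satisfies no easy equation" as the notion of pseudorandomness, as in [11, 13]. The simulation of registers by layers is in the style of [17].

## 2 The Loading Problems in the Real Number Model

An *architecture* is a directed acyclic graph with input and output nodes, in which some edges may have fixed weights. A *linear sum unit* outputs the weighted sum of its inputs. A *task* is a finite set of items, each a real *stimulus* with a real *response*. Following [25], *loading problem 1* asks whether some choice of the adjustable weights produces the prescribed response on every item. *Loading problem 2* is:

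**Instance:** An architecture and a task that can be loaded.

**Question:** Find weights that load it.

In the same way, *4-Feasibility* asks whether a real polynomial of degree at most 4 has a real zero, and *4-Finding* asks for such a zero.

A *program* is a straight-line program: a sequence of operations $+,-,\times,\div$, each applied to inputs, constants or earlier results. Its *length* is the number of operations. For an integer polynomial $Q$, let $\tau(Q)$ be the least length of a division-free program that computes $Q$ from its variables and the constant 1.

An *oracle machine* is a Blum–Shub–Smale machine with a finite set $C$ of real constants, containing 0 and 1. It may ask whether a vector it has computed belongs to a fixed set of real vectors. That set is arbitrary, and may be *4-Feasibility* or an undecidable set. We use only the following property.

> If an oracle machine stops within $T$ steps, each number that it outputs is the value of a program of length $O(T)$ on the input entries, with constants from $C$.

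The program is obtained by deleting the tests and oracle calls from the run. A vector is *generic* if its coordinates are algebraically independent over $\mathbb Q(C)$. Almost every vector is generic.

The *knapsack polynomial* is

$$\Delta_n(v,y)=\prod_{\epsilon\in\{-1,1\}^n}(y-\epsilon\cdot v).$$

Let $\kappa(n)$ be the least $\tau(Q)$ over all nonzero integer polynomials $Q(v,y,z)$ that are divisible by $\Delta_n$. Here $z$ is any list of further variables. Divisibility is equivalent to $Q(v,\epsilon\cdot v,z)\equiv0$ for every $\epsilon$.

**Hypothesis K.** The function $\kappa(n)$ is not bounded by a polynomial.

The two hypotheses of Shub and Smale [21] are as follows. The *$\tau$-conjecture*, which is Smale's fourth problem [22], says that for some constant $c$ every nonzero $g\in\mathbb Z[y]$ has at most $(1+\tau(g))^c$ integer roots. Factorials are *ultimately hard* if there are no nonzero multiples $M_m$ of $m!$ with $\tau(M_m)\le(\log m)^{O(1)}$.

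## 3 Complexity of Finding

### 3.1 The Knapsack Polynomial

We first show that Hypothesis K follows from standard assumptions.

**LEMMA 1.**

(a) The $\tau$-conjecture implies $\kappa(n)\ge2^{\Omega(n)}$.

(b) If factorials are ultimately hard, Hypothesis K holds.

(c) If Hypothesis K fails, then for some constant $c$ there are Boolean circuits of size polynomial in $\ell$ that factor $pq$, for every prime $p\le2^\ell$ and all but an exponentially small fraction of the $\ell^c$-bit primes $q$.

*Proof:* Let $Q$ be a nonzero multiple of $\Delta_n$ with $\tau(Q)=s=\kappa(n)$. It has degree at most $2^s$ and involves $O(s)$ variables. Put $H=2^{s+2n+2}$. Each integer in $[1,H]$ has a program of length $O(s+n)$. So substituting such integers for variables of $Q$ gives a program of length $O((s+n)^2)$.

(a) Take a nonzero coefficient of $Q$, regarded as a polynomial in $y$, and multiply it by $\prod_{\epsilon\ne\epsilon'}(\epsilon-\epsilon')\cdot v$. The product has degree less than $H$, so it is nonzero at some integer point $(v,z)$ with coordinates in $[1,H]$. At this point $Q(v,y,z)$ is a nonzero polynomial in $y$ with $2^n$ distinct integer roots. The conjecture gives $2^n\le(s+n)^{O(1)}$.

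(b) Let $n=2\ell+2$, and choose all the variables independently and uniformly from the integers in $[1,H]$. By the Schwartz–Zippel bound, the value of $Q$ is zero with probability at most $1/4$.

Let $p\le2^\ell$ be an odd prime. If $(v,y)$ is uniform modulo $p$, the $2^n$ residues $y-\epsilon\cdot v$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none of them is zero is at most $p/2^n$. The actual distribution of $(v,y)$ modulo $p$ is within total variation distance $(n+1)p/H$ of uniform. Summing over $p$, the probability that some odd prime $p\le2^\ell$ fails to divide the value of $Q$ is at most

$$4^\ell/2^n+(n+1)4^\ell/H\le1/2.$$

So some value $M$ of $Q$ is nonzero and divisible by all odd primes up to $2^\ell$. Then $(2M)^{2^\ell}$ is a multiple of $m!$ for every $m\le2^\ell$, and it has a program of length $O((s+n)^2)$. If $\kappa$ is polynomially bounded, this length is polynomial in $\ell$.

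(c) Choose $c$ such that $\tau(2M)\le\ell^{c-1}$ for large $\ell$. Then $2M$ has at most $2^{\ell^{c-1}}$ prime divisors. Evaluate its program modulo $pq$ and take the greatest common divisor with $pq$. The result is $p$ unless $q$ divides $2M$. □

The next lemma removes divisions and real constants.

**LEMMA 2.** Fix a finite set $C$ of real constants containing 0 and 1.

(a) For each program of length $s$ with inputs $Y$, there are polynomials $N(Y)$ and $D(Y)$, computed by a division-free program of length at most $4s$ with constants from $C$, with the following property. Wherever the given program does not divide by zero, $D\ne0$ and the value of the program is $N/D$.

(b) Let $R(Y)\not\equiv0$ have a division-free program of length $s$ with constants from $C$. Suppose that $R\circ\Gamma\equiv0$, where $\Gamma$ is a polynomial map with integer coefficients. Then there is a nonzero integer polynomial $Q(u,Y)$ with $Q(u,\Gamma)\equiv0$ and $\tau(Q)=O(s+1)$. The implied constant depends only on $C$.

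*Proof:* For (a), carry a numerator and a denominator through the program.

For (b), write $\mathbb Q(C)=\mathbb Q(u)(\alpha)$, where $u$ is a transcendence basis and $\alpha$ has degree $d$. After scaling $\alpha$, its minimal polynomial is monic over $\mathbb Z[u]$. Each constant is then a quotient of an element of $\mathbb Z[u][\alpha]$ by a nonzero element of $\mathbb Z[u]$. Carrying numerators and denominators, we compute

$$\delta R=\sum_{i<d}Q_i(u,Y)\,\alpha^i$$

for some nonzero $\delta\in\mathbb Z[u]$. Each ring operation costs $O(1)$ operations on the $d$ coordinates. Some $Q_i$ is nonzero. The powers $\alpha^i$ are linearly independent over $\mathbb Q(u)$ and $\Gamma$ has integer coefficients, so $Q_i(u,\Gamma)\equiv0$ for every $i$. As $u$ is algebraically independent, we may regard it as a list of variables. □

The conditional lower bounds all rest on the map

$$G(v)=(v_1^2,\dots,v_n^2,\;v_1+\dots+v_n).$$

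It has $n$ arguments and $n+1$ values, so its values satisfy an equation. Under Hypothesis K, every such equation is hard.

**LEMMA 3.** Let $Q(e_1,\dots,e_n,y,z)$ be a nonzero integer polynomial with $Q(G(v),z)\equiv0$. Then $\kappa(n)\le\tau(Q)+n$.

*Proof:* The polynomial $Q'(v,y,z)=Q(v_1^2,\dots,v_n^2,y,z)$ is nonzero, and $\tau(Q')\le\tau(Q)+n$. Replacing each $v_i$ by $\epsilon_iv_i$ in the assumed identity gives $Q'(v,\epsilon\cdot v,z)\equiv0$. □

### 3.2 4-Finding and 4-Feasibility

One may try to remove the obstacle of irrational solutions by letting the machine extract real roots of polynomials whose coefficients it has computed. Classical Galois theory shows that this is not enough. The argument needs no hypothesis, and we include it for completeness.

**THEOREM 4.** Let $n\ge2$. For every real $c$ the quartic

$$\sum_{i=1}^n(z_i-z_{i-1}^2)^2+(z_0z_n+z_0-c)^2$$

has exactly one real zero. For generic $c$, an oracle machine with root extraction can output this zero only if it extracts a root of a polynomial of degree greater than $2^n$.

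*Proof:* Put $d=2^n+1$. The zeros correspond to the real roots of $t^d+t=c$, and $t^d+t$ is an increasing bijection of $\mathbb R$.

The critical points $t$ of $t^d+t$ are simple, and its critical values $(1-1/d)t$ are distinct. For such a polynomial, the Galois group of $t^d+t-c$ over $\overline{\mathbb Q(C)}(c)$ is $S_d$ [20, §4.4].

Adjoining the splitting field of a polynomial of degree less than $d$ replaces the group by a normal subgroup of index at most $(d-1)!<d!/2$. Since $A_d$ is simple, the group still contains $A_d$. So $t^d+t-c$ remains irreducible after any number of such steps, and the machine never computes one of its roots. □

From now on there is no root extraction, and we turn to instances whose solutions are rational in the input. For $(e,y)\in\mathbb R^{n+1}$ consider the system

$$z_i^2=e_i\quad(1\le i\le n),\qquad z_1+\dots+z_n=y.\tag{1}$$

Its real solutions are the zeros of the quartic

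$$f_{e,y}(z)=\sum_i(z_i^2-e_i)^2+\Big(\sum_iz_i-y\Big)^2.$$

**THEOREM 5.** Let $(e,y)=G(w)$ with $w\in\mathbb R^n$ generic.

(a) The only complex solution of (1) is $w$. It is a rational function of $(e,y)$, and can be computed without an oracle in $2^{O(n)}$ steps.

(b) If an oracle machine outputs $w_1$ on the input $f_{e,y}$ within $T$ steps, then $\kappa(n)=O(T+n)$. The implied constant depends only on the machine.

Thus, under Hypothesis K, *4-Finding* on these instances has no polynomial time reduction to any decision problem. Under the $\tau$-conjecture its complexity is $2^{\Theta(n)}$, whatever the oracle.

*Proof:* (a) Every solution has the form $z_i=\epsilon_iw_i$. The sums $\epsilon\cdot w$ are distinct, so $z=w$.

The polynomial $\Delta_n$ is even in each $v_i$, so $\Delta_n(v,y)=A_n(v_1^2,\dots,v_n^2,y)$ for an integer polynomial $A_n$. We can evaluate $A_n$ in $2^{O(n)}$ operations, by multiplying the $2^n$ factors modulo the relations $v_i^2=e_i$. Its first partial derivatives can be evaluated within the same bound. Differentiating the identity $A_n(G(v))\equiv0$ gives

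$$2w_i\,\frac{\partial A_n}{\partial e_i}(e,y)+\frac{\partial A_n}{\partial y}(e,y)=0.\tag{2}$$

The second term is the product of the nonzero numbers $y-\epsilon\cdot w$ over all $\epsilon\ne(1,\dots,1)$. Hence (2) can be solved for $w_i$.

(b) All the entries describing $f_{e,y}$ can be computed from $(e,y)$ in $O(n)$ operations. So a program of length $O(T+n)$ computes $w_1$ from $(e,y)$. Take $N$ and $D$ from Lemma 2(a), and put

$$R=N^2-e_1D^2.$$

The polynomial $R$ is not zero, because $D\not\equiv0$ and $e_1$ is not the square of a rational function. It vanishes at $G(w)$ and has coefficients in $\mathbb Q(C)$. Since $w$ is generic, $R\circ G\equiv0$. Lemmas 2(b) and 3 now give $\kappa(n)=O(T+n)$. □

Some hypothesis seems unavoidable at present. By (2) and the Baur–Strassen theorem [2], a short program for $A_n$ gives a short program for $w$. So an unconditional superpolynomial lower bound on programs for $w$ would be a superpolynomial circuit lower bound for $A_n$.

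If a bound $\rho$ on the coordinates of some zero is known, a *4-Feasibility* oracle locates a zero to within $\eta$ by bisection, with $O(n\log(\rho/\eta))$ questions. The next theorem shows that obtaining $\rho$ is itself hard. No exact output is required here.

**THEOREM 6.** Suppose that an oracle machine, given any feasible quartic in $2n+1$ variables, outputs within $T(n)$ steps a number $\rho$ such that some zero has all coordinates in $[-\rho,\rho]$. Then $\kappa(n)=O(T(n)+n)$. Under Hypothesis K, $T$ is therefore not bounded by a polynomial.

*Proof:* Fix a generic $w$ with positive coordinates. Put $e_i=w_i^2$ and $y=\sum_iw_i+\eta$, where $\eta>0$. The quartic

$$\sum_i(z_i^2-e_i)^2+\sum_i(r_i^2-z_i)^2+\Big(x\Big(y-\sum_iz_i\Big)-1\Big)^2$$

in $z,r,x$ is feasible, and each of its zeros has $z=w$ and $x=1/\eta$. So the output is at least $1/\eta$.

There are finitely many programs of length $O(T(n)+n)$ in $(e,y)$ with constants from $C$. One of them, with value $N/D$, gives the output along a sequence $\eta\to0$. The numerator stays bounded along this sequence, so $D(G(w))=0$. Hence $D\circ G\equiv0$, while $D\not\equiv0$. Apply Lemmas 2(b) and 3. □

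### 3.3 Layered Linear Net

Theorem 5 transfers to the loading problem. The encoding is of the kind used in [1, 25].

**THEOREM 7.** Under Hypothesis K, no oracle machine solves loading problem 2 in polynomial time. This holds even for nets of linear sum units with one hidden layer, two outputs and some weights fixed to 1, and for tasks whose weights are unique and are rational functions of the responses.

*Proof:* For each $i\le n$ take five inputs $X_i,X_i',Z_i,U_i,V_i$, five adjustable weights $p_i,q_i,z_i,r_i,s_i$, and two hidden units

$$h_i=p_iX_i+X_i',\qquad g_i=z_iZ_i.$$

The two outputs are

$$O_1=\sum_i(q_ih_i+g_i+r_iU_i),\qquad O_2=\sum_i(h_i+g_i+s_iV_i).$$

The task has $3n+1$ items. Inputs that are not listed are zero.

| Stimulus | Response | Effect |
|---|---|---|
| $Z_i=1,\ U_i=V_i=-1$ | $(0,0)$ | $r_i=s_i=z_i$ |
| $X_i'=1,\ U_i=-1$ | $(0,1)$ | $q_i=r_i$ |
| $X_i=1,\ V_i=-1$ | $(e_i,0)$ | $p_iq_i=e_i,\ p_i=s_i$ |
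| $U_1=\dots=U_n=1$ | $(y,0)$ | $\sum_ir_i=y$ |

The task is loaded exactly when the five weights with index $i$ all equal $z_i$ and $z$ solves (1). Take $(e,y)=G(w)$ with $w$ generic. The weights are then unique and rational in $(e,y)$, and the proof of Theorem 5(b) applies. □

### 3.4 Deep Nets with Random Weights

So far the instances were designed, and the learner saw few examples. We now treat ordinary nets and allow the learner any number of Boolean examples.

Fix a real-analytic function $\sigma:\mathbb R\to\mathbb R$ that is not affine. A *deep net on $k$ inputs* is a fully connected net with at least $k(k+1)$ hidden layers of at least $6k$ units each. Every hidden unit applies $\sigma$ to an affine function of the previous layer. The single output is an affine function of the last hidden layer. All weights and biases are adjustable, and together they form a vector $W$. We write $M_W(a)$ for the response to $a\in\{0,1\}^k$.

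We first construct one family of functions whose values satisfy no easy equation, and then show that deep nets inherit this property. Take $n=k$ in the definition of $G$, and define two maps from $\mathbb R^k$ to itself:

$$E_0(w)=\big(w_1^{2^k},\dots,w_k^{2^k}\big),\qquad E_1(w)=\Big(\sum_iw_i,\ \sum_iw_i^2,\ \sum_iw_i^4,\ \dots,\ \sum_iw_i^{2^{k-1}}\Big).$$

For $a\in\{0,1\}^k$, let $F_a(w)$ be the first coordinate of $E_{a_k}\circ\dots\circ E_{a_1}(w)$. It is an integer polynomial in $w$.

**LEMMA 8.** Let $a^1,\dots,a^m\in\{0,1\}^k$ be distinct. Let $Q(u,Y_1,\dots,Y_m)$ be a nonzero integer polynomial with

$$Q\big(u,F_{a^1}(w),\dots,F_{a^m}(w)\big)\equiv0.$$

Then $\kappa(k)\le\tau(Q)+2mk^3$.

*Proof:* An *elementary substitution* replaces $k+1$ distinct variables by the coordinates of $G(v)$, where $v$ is a block of $k$ new variables. The replaced variables need not all occur. An elementary substitution increases $\tau$ by at most $2k$.

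For blocks $L$, $S$ and $X$ of $k$ variables each, the substitution $(L,S)\leftarrow(E_0(X),E_1(X))$ is a sequence of $k$ elementary ones. To see this, put $L^{(k)}=L$ and $L^{(0)}=X$, and perform

$$(L^{(j)},S_j)\leftarrow G(L^{(j-1)})\qquad\text{for }j=k,k-1,\dots,1.$$

Now give each binary string $b$ of length at most $k$ its own block $X^b$, and identify $Y_j$ with the first variable of $X^{a^j}$. Go through the proper prefixes $b$ of the strings $a^j$ in order of decreasing length. For each of them substitute

$$(X^{b0},X^{b1})\leftarrow\big(E_0(X^b),E_1(X^b)\big).$$

The block $X^b$ does not occur before this step. There are at most $mk$ such prefixes, and so at most $mk^2$ elementary substitutions.

At the end each $Y_j$ has become $F_{a^j}(X^\emptyset)$, so the polynomial has become zero. Apply Lemma 3 to the last nonzero polynomial in the sequence. □

**LEMMA 9.** For every deep net on $k$ inputs and every $w\in\mathbb R^k$, the table $(F_a(w))_{a\in\{0,1\}^k}$ is a limit of tables $(M_W(a))_{a\in\{0,1\}^k}$.

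*Proof:* Choose $c$ and $c'$ with $\sigma'(c)\ne0$ and $\sigma''(c')\ne0$. As $\eta\to0$, uniformly on compact sets,

$$\frac{\sigma(c+\eta x)-\sigma(c)}{\eta\,\sigma'(c)}\to x$$

and

$$\frac{\sigma(c'+\eta(x+y))+\sigma(c'-\eta(x+y))-\sigma(c'+\eta(x-y))-\sigma(c'-\eta(x-y))}{4\eta^2\sigma''(c')}\to xy.$$

So a layer of $6k$ units, followed by an affine map, can approximate $2k$ affine forms together with $k$ products of two affine forms. That affine map is absorbed into the next layer.

Use registers $(a,x,s)\in\mathbb R^{3k}$ with initial value $(a,w,0)$. This is an affine function of the stimulus. For $i=1,\dots,k$, perform the following $k+1$ steps.

1. For $j=1,\dots,k$, replace $(x,s_j)$ by $G(x)$ and keep the other registers.
2. Replace $x$ by $x+a_i(s-x)$, keep $a$, and set $s=0$.

Each step needs at most $2k$ affine forms and $k$ products. Round $i$ replaces $x$ by $E_{a_i}(x)$, so the final value of $x_1$ is $F_a(w)$.

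Assign one layer to each of the $k(k+1)$ steps. Surplus layers copy $x_1$, and surplus units have outgoing weights zero. The layers converge uniformly on compact sets to continuous maps, so their composition converges as well. □

**THEOREM 10.** For every finite set $C$ of real constants there is a constant $B$ with the following property. Take any deep net on $k$ inputs with a non-affine real-analytic activation. For almost every $W$, if a program of length $s$ with constants from $C$ computes some response $M_W(a)$ from the responses to other Boolean stimuli, then

$$\kappa(k)\le Bk^3(s+1).$$

Consequently, let an oracle machine request responses to Boolean stimuli of its choice, and then output the exact response to a Boolean stimulus that it has not requested. Under Hypothesis K, it cannot succeed in time polynomial in $k$ on a set of weights of positive measure for all large $k$. Under the $\tau$-conjecture it needs $2^{\Omega(k)}$ steps for almost every $W$.

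*Proof:* We may assume $0,1\in C$. Fix a stimulus $a$ and a program of length $s$ in the variables $Y_b$, $b\ne a$. There are countably many such choices. So it suffices to prove the inequality when this program computes $M_W(a)$ on a set of weights of positive measure.

Take $N$ and $D$ from Lemma 2(a), and put

$$R=Y_aD-N.$$

Since $D\not\equiv0$, and neither $N$ nor $D$ involves $Y_a$, the polynomial $R$ is nonzero. It involves $m\le2s+2$ variables, and it has a division-free program of length at most $4s+2$.

The function $W\mapsto R\big((M_W(b))_b\big)$ is real-analytic on the whole weight space and vanishes on a set of positive measure. It therefore vanishes for every $W$. By Lemma 9 and continuity, $R\big((F_b(w))_b\big)=0$ for every real $w$, so this is a polynomial identity.

Lemma 2(b) gives a nonzero integer polynomial $Q$ in $u$ and the same $m$ variables that satisfies this identity, with $\tau(Q)=O(s+1)$. By Lemma 8,

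$$\kappa(k)\le O(s+1)+2(2s+2)k^3.$$

This proves the inequality.

A successful run of $T$ steps yields such a program of length $O(T)$, however the requested stimuli were chosen. The last two statements follow, the second by Lemma 1(a). □

The theorem is most informative when $\sigma$ is a nonlinear polynomial with rational coefficients, such as $\sigma(t)=t^2$, and the net has polynomial size. The machine can then evaluate nets itself. So, under the same assumptions, it also cannot find any net of polynomial size that agrees with the teacher on all Boolean stimuli.

In this case the obstacle is purely computational, because polynomially many responses determine all the others rationally. To see this, note that the responses are polynomials in $W$ of degree at most some $d$, where $\log d$ is polynomial in $k$. Let $r$ be the transcendence degree of the field they generate, which is at most the number of weights. Choose $r$ algebraically independent responses. By Bézout's theorem, the field of all responses has degree at most $d^r$ over the field generated by these. Adjoining a response that is not yet in the field at least doubles the degree. Hence $r+r\log_2d$ responses generate the whole field.

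## 4 Conclusions

Under Hypothesis K, and hence under either hypothesis of Shub and Smale, Zhang's question has a negative answer. *4-Finding* does not reduce to *4-Feasibility*, and loading problem 2 does not reduce to loading problem 1, even when the answer is unique and rational in the data. An oracle can tell a machine which program to run, but in these problems no short program exists. Theorem 10 shows that the same difficulty arises for almost every deep analytic net.

The results have limits. The lower bounds of Theorems 5, 6, 7 and 10 are superpolynomial only under a hypothesis, and they concern the four arithmetic operations. With square roots and an oracle, system (1) is easy. Theorem 4 shows that roots of low degree do not solve *4-Finding* in general, but we do not know whether they suffice whenever the solution is rational in the input.

Theorem 10 concerns exact responses to Boolean stimuli. It says nothing about approximate prediction, about real stimuli, or about piecewise linear activations. For those activations the responses have low degree in the weights, so an analogue would need a replacement of low degree for the maps $E_0$ and $E_1$.

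## References

[1] Abrahamsen, M., L. Kleist and T. Miltzow, "Training Neural Networks is ∃ℝ-Complete", *NeurIPS*, 2021.

[2] Baur, W. and V. Strassen, "The Complexity of Partial Derivatives", *Theoretical Computer Science*, Vol. 22, 1983.

[3] Bertschinger, D., C. Hertrich, P. Jungeblut, T. Miltzow and S. Weber, "Training Fully Connected Neural Networks is ∃ℝ-Complete", *NeurIPS*, 2023.

[4] Blum, L., F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation*, Springer, 1998.

[5] Blum, L., M. Shub and S. Smale, "On a Theory of Computation and Complexity over the Real Numbers", *Bulletin of the AMS*, Vol. 21, 1989.

[6] Blum, M. and S. Micali, "How to Generate Cryptographically Strong Sequences of Pseudo-Random Bits", *SIAM Journal on Computing*, Vol. 13, 1984.

[7] Bürgisser, P., "The Complexity of Factors of Multivariate Polynomials", *Foundations of Computational Mathematics*, Vol. 4, 2004.

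[8] Castro, D., M. Giusti, J. Heintz, G. Matera and L. M. Pardo, "The Hardness of Polynomial Equation Solving", *Foundations of Computational Mathematics*, Vol. 3, 2003.

[9] Cheng, Q., "On the Ultimate Complexity of Factorials", *Theoretical Computer Science*, Vol. 326, 2004.

[10] Everett, S., "Correspondences in Computational and Dynamical Complexity II: Forcing Complex Reductions", arXiv:2601.09973, 2026.

[11] Forbes, M., A. Shpilka and B. L. Volk, "Succinct Hitting Sets and Barriers to Proving Algebraic Circuits Lower Bounds", *STOC*, 2017.

[12] Goldreich, O., S. Goldwasser and S. Micali, "How to Construct Random Functions", *Journal of the ACM*, Vol. 33, 1986.

[13] Grochow, J., M. Kumar, M. Saks and S. Saraf, "Towards an Algebraic Natural Proofs Barrier via Polynomial Identity Testing", arXiv:1701.01717, 2017.

[14] Judd, J. S., *Neural Network Design and the Complexity of Learning*, MIT Press, 1990.

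[15] Kayal, N., "The Complexity of the Annihilating Polynomial", *IEEE Conference on Computational Complexity*, 2009.

[16] Kearns, M. and L. Valiant, "Cryptographic Limitations on Learning Boolean Formulae and Finite Automata", *Journal of the ACM*, Vol. 41, 1994.

[17] Kidger, P. and T. Lyons, "Universal Approximation with Deep Narrow Networks", *COLT*, 2020.

[18] Li, Y., J. Tang and C. Fang, "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations", arXiv:2612.15390, 2026.

[19] Lipton, R., "Straight-Line Complexity and Integer Factorization", *Algorithmic Number Theory (ANTS-I)*, 1994.

[20] Serre, J.-P., *Topics in Galois Theory*, Jones and Bartlett, 1992.

[21] Shub, M. and S. Smale, "On the Intractability of Hilbert's Nullstellensatz and an Algebraic Version of 'NP ≠ P?'", *Duke Mathematical Journal*, Vol. 81, 1995.

[22] Smale, S., "Mathematical Problems for the Next Century", *The Mathematical Intelligencer*, Vol. 20, 1998.

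[23] Sturtivant, C. and Z.-L. Zhang, "Efficiently Inverting Bijections Given by Straight Line Programs", *FOCS*, 1990.

[24] Valiant, L., "A Theory of the Learnable", *Communications of the ACM*, Vol. 27, 1984.

[25] Zhang, X.-D., "Complexity of Neural Network Learning in the Real Number Model", *Workshop on Physics and Computation (1992)*, IEEE, 1993.
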